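# How to Predict Without Coins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hold-one-out prediction, in which each outcome of an arbitrary sequence must be predicted from all the others. We show that in this model every randomized on-line algorithm can be made deterministic in polynomial time. The conversion is explicit, treats the algorithm as a black box, and applies to every bounded loss. On every sequence of $\ell$ outcomes from an alphabet of size $k$, the loss of the deterministic strategy exceeds the expected loss of the algorithm by $O(\sqrt{\ell\log(\ell k)})$. For large alphabets this is optimal, even with unlimited computation. For mistakes on binary outcomes the excess is $O(\sqrt\ell)$, which gives an efficient deterministic way to use expert advice with the optimal leading constant. We also obtain a deterministic, truthful, polynomial-time auction whose revenue approaches that of the best single price. Earlier general conversions took exponential time. Finally, we extend the result to strategies that are not on-line, using one string of polynomial length that is fixed in advance for all sequences.

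Categories and Subject Descriptors: I.2.6 **[Artificial Intelligence]:** Learning; F.2.2 **[Analysis of Algorithms and Problem Complexity]:** Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

## 1. *Introduction*

Worst-case prediction depends on randomization. A forecaster who announces "rain" or "no rain" each morning by a fixed rule can be made wrong every day, although one of the two constant forecasts is right at least half the time [Cover 1965]. A forecaster with a coin does far better. Cesa-Bianchi et al. [1997] showed that over $\ell$ days its expected number of mistakes need exceed that of the best of $N$ experts by only about $\sqrt{(\ell/2)\ln N}$, and that this is optimal.

To apply their bounds to pattern recognition, those authors studied the *hold-one-out* model, where the forecaster sees every outcome except the one to be predicted. They found that against static experts the later outcomes do not lower the min/max value at all. In this paper we show what the later outcomes are good for: they replace the coin, efficiently and for every on-line algorithm.

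Imagine that the weather record of $\ell$ days is handed to $\ell$ forecasters, with day $t$ blanked out in the copy given to forecaster $t$. Each must fill in the blank by a deterministic rule. The record may be written by an adversary who knows all the rules, so it cannot be treated as a source of random bits. Nevertheless, we ask that on *every* record the forecasters together do almost as well as a given randomized algorithm does in expectation.

The same problem arises in auctions. A seller with unlimited supply gives bidders no reason to lie if the price offered to each one depends only on the other bids. Such an auction is a hold-one-out strategy whose outcomes are bids and whose predictions are prices.

Our main result is an algorithm, called **D**, that converts any randomized on-line algorithm $A$ with losses in $[0,1]$ into a deterministic hold-one-out strategy. Let $L_A(\mathbf y)$ be the expected loss of $A$ on the sequence $\mathbf y$, and $HL_{\mathbf D}(\mathbf y)$ the total loss of **D**. We show (Corollary 4.2.4) that for all sequences of length $\ell$ over $k$ outcomes,

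$$HL_{\mathbf D}(\mathbf y)-L_A(\mathbf y)\le O\big(\sqrt{\ell\log(\ell k)}\big).$$

Algorithm **D** runs in polynomial time and needs no unproved assumption. All it uses of the later outcomes is four sums modulo a prime. For $N$ experts and binary outcomes it yields a strategy that makes at most

$$\sqrt{\frac{\ell\ln(N+1)}2}+\frac{\log_2(N+1)}2+O(\sqrt\ell)$$

more mistakes than the best expert. For $\ell$ bidders with bids in $[0,H]$ it yields a deterministic truthful auction that earns the revenue of the best single price, less $O(H\sqrt{\ell\log\ell})$.

Previous work established that good deterministic strategies *exist*. A deterministic strategy for binary outcomes is an orientation of the edges of the $\ell$-cube, a view that goes back to the one-inclusion graph of Haussler et al. [1994]. Flow arguments round any randomized strategy at a cost of less than one mistake (see Feige [2004]), but the network has $2^\ell$ vertices. Using them on blocks of $\log\ell$ trials takes polynomial time, but bounds the cost only by $O(\ell/\log\ell)$. The optimal agnostic learner of Mathiasen et al. [2026] also orients the whole cube, and Gao and Qian [2026] study hold-one-out rules that must output the value of one of the experts.

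For auctions, Aggarwal et al. [2005] gave a general derandomization that takes exponential time and keeps about a quarter of the revenue. They also gave a particular polynomial-time auction that earns about a quarter of the optimum. Ben-Zwi et al. [2015] used the local lemma to reduce the cost of derandomization to an additive term of the same order as ours. Their general conversion is not efficient, and their explicit auction handles two bid values. To our knowledge, no efficient general conversion with such a bound was known.

Several of our tools are standard. Guessing the value of a global sum is the classical device of hat puzzles. We use multiplicative weights [Littlestone and Warmuth 1994], the linear update of Cesa-Bianchi et al. [2007], and the method of conditional expectations [Raghavan 1988]. Repairing a sparse set of failures locally is in the spirit of Beck [1991] and of local computation algorithms [Rubinfeld et al. 2011; Alon et al. 2012]. The new idea is to run one imaginary forecaster for each value of a checksum, and to keep *all* of them accurate at once.

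The paper is organized as follows. Section 2 defines the problem. Section 3 gives a simple solution for binary outcomes. Section 4 presents algorithm **D** and a matching lower bound, and Section 5 gives the applications. Section 6 treats randomized strategies that are not on-line. The conversion there is weaker in one respect: it uses a fixed string, which we know how to find efficiently only by random choice.

## 2. *An Overview of the Derandomization Problem*

The outcome sequence is $\mathbf y=y_1,\dots,y_\ell$, where $y_t\in Y=\{0,\dots,k-1\}$ and $\ell,k\ge2$.

A *randomized on-line algorithm* $A$ receives $y_1,\dots,y_{t-1}$ and outputs a finite list of *actions* for trial $t$, with a probability $p_t(a)$ for each. It also reports the loss $\lambda_t(a,y)\in[0,1]$ of each listed action on each outcome $y\in Y$. These numbers are rational, and all of them may depend on the earlier outcomes. We put

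$$\bar\lambda_t(y)=\sum_a p_t(a)\lambda_t(a,y),\qquad L_A(\mathbf y)=\sum_{t=1}^\ell\bar\lambda_t(y_t).$$

A *deterministic hold-one-out strategy* $S$ selects, for each $t$, a listed action $a_t$ as a function of the outcomes other than $y_t$. Its loss is

$$HL_S(\mathbf y)=\sum_{t=1}^\ell\lambda_t(a_t,y_t).$$

We want $HL_S(\mathbf y)-L_A(\mathbf y)$ to be small for all $\mathbf y$. *Polynomial time* means time polynomial in $\ell$, $k$, and the length of the outputs of $A$, with $A$ used as an oracle.

In *binary prediction*, outcomes and actions are bits and the loss counts mistakes. We then write $p_t$ for the probability of predicting 1, so that $L_A(\mathbf y)=\sum_t|p_t-y_t|$.

Sections 3 and 4 follow one plan. We fix a checksum that is a sum of one term per outcome. Forecaster $t$ knows the checksum with the $t$th term left out; we call this its *view*. From $y_1,\dots,y_{t-1}$ alone, it builds a table that assigns an action to every possible view. A possible value $g$ of the full checksum is called a *guess*. Once $y_t$ is known, one can tell which view forecaster $t$ would have had if $g$ were correct, and so charge a loss to $g$. Every later forecaster can reproduce these charges. We choose the tables so that no guess is charged much more than $L_A(\mathbf y)$. The charge to the correct guess is the loss of the strategy.

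## 3. *A Simple Strategy for Binary Outcomes*

For binary prediction the checksum can be the number of ones. The resulting algorithm, called **C** for "Count", is given in Figure 1.

> **Algorithm C**$(\eta)$
>
> Set $w(g)=1$ for $g=0,\dots,\ell$. For $t=1,\dots,\ell$:
>
> 1. Obtain $p_t$ from $A$, and let $W=\sum_g w(g)$.
> 2. Let $\tau$ be the least element of $\{0,\dots,\ell\}$ with $\sum_{g\le\tau}w(g)\ge p_tW$.
> 3. Predict 1 if $\sum_{s\ne t}y_s<\tau$, and 0 otherwise.
> 4. If $y_t=0$, multiply $w(g)$ by $e^\eta$ for all $g<\tau$. If $y_t=1$, do so for all $g>\tau$.

FIG. 1. Algorithm **C**, with parameter $\eta>0$.

The weights at the start of trial $t$ depend only on $y_1,\dots,y_{t-1}$. Hence **C** is a hold-one-out strategy. It uses $O(\ell)$ arithmetic operations per trial.

THEOREM 3.1. *Let $\eta=\sqrt{8\ln(\ell+1)/\ell}$. For every on-line binary prediction algorithm $A$ and every $\mathbf y$,*

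$$HL_{\mathbf C}(\mathbf y)\le L_A(\mathbf y)+\sqrt{\frac{\ell\ln(\ell+1)}2}.$$

PROOF. By the choice of $\tau$, the guesses below $\tau$ have total weight at most $p_tW$, and those above $\tau$ have total weight at most $(1-p_t)W$. So for either outcome, Step 4 multiplies $W$ by at most

$$1+(e^\eta-1)|p_t-y_t|\le\exp\big(\eta|p_t-y_t|+\eta^2/8\big),$$

where we used the lemma of Hoeffding [1963].

Let $g^*=\sum_s y_s$. If $y_t=0$, the view is $g^*$, and **C** errs exactly when $g^*<\tau$. If $y_t=1$, the view is $g^*-1$, and **C** errs exactly when $g^*>\tau$. Thus $w(g^*)$ is multiplied by $e^\eta$ exactly when **C** errs. Comparing its final value with the final total weight gives

$$\eta\,HL_{\mathbf C}(\mathbf y)\le\ln(\ell+1)+\eta L_A(\mathbf y)+\ell\eta^2/8.$$

Substituting the value of $\eta$ completes the proof. □

## 4. *A Strategy for Arbitrary Outcomes and Losses*

Algorithm **C** divides the weight between two outcomes with no rounding error, because the guess $\tau$ is charged under neither. With many outcomes and an arbitrary loss we do not have such an exact division. Instead we let a few guesses do badly, and then give them priority.

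### 4.1. THE ALGORITHM **D**

The algorithm has two parameters, an integer $j\ge2$ and a rational $\gamma\in(0,1/2]$. The main case is $j=2$.

Let $q$ be the least prime with $q\ge\max\{\ell,k\}$, so that $q\le2\max\{\ell,k\}$. We regard outcomes as elements of the field $\mathbb F_q$. Put

$$G=\mathbb F_q^{2j},\qquad M=|G|=q^{2j},\qquad v_t=(1,t,\dots,t^{2j-1})\in G.$$

By Vandermonde's determinant, any $2j$ or fewer of the vectors $v_1,\dots,v_\ell$ are linearly independent. The checksum is $\sum_s y_sv_s$. If the outcome of trial $t$ is $y$, then the guess $g$ corresponds to the view $g-yv_t$.

Let $\theta$ be the least positive integer with $\binom\theta j>\ell$. Since $\binom mj\ge(m/j)^j$ for $m\ge j$, we have $\theta\le j\ell^{1/j}+1$.

Each guess $g$ has a positive weight $w(g)$, a *rank*, and counters $c_1(g),c_2(g),\dots$. It is *frozen* if $w(g)\ge k$. Given a table $B$ that assigns a listed action to each view, define for every $y\in Y$

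$$w^y(g)=\begin{cases}w(g)&\text{if $g$ is frozen,}\\[2pt] w(g)\Big(1+\gamma\big[\lambda_t(B(g-yv_t),y)-\bar\lambda_t(y)\big]\Big)&\text{otherwise.}\end{cases}\tag{1}$$

These will be the new weights if $y_t=y$. A frozen guess therefore stays frozen. We require that

$$\sum_{y\in Y}\ \prod_{g\in G}\big(1+w^y(g)\big)\ \le\ k\prod_{g\in G}\big(1+w(g)\big).\tag{2}$$

The algorithm is given in Figure 2. All ties are broken in a fixed order.

> **Algorithm D**$(j,\gamma)$
>
> Give every guess weight $1/M$, rank 0, and zero counters. For $t=1,\dots,\ell$:
>
> 1. Obtain $p_t$ and $\lambda_t$ from $A$. Compute a table $B_t$ that satisfies (2).
> 2. For each view $h\in G$, consider its $k$ *candidates* $h+yv_t$, $y\in Y$.
>    - If all of them have rank 0, set $T_t(h)=B_t(h)$.
>    - Otherwise choose a candidate $h+y'v_t$ of highest rank, and say that $h$ *serves* it. Let $T_t(h)$ be a listed action that minimizes $\lambda_t(\cdot,y')$.
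> 3. Take the action $T_t\big(\sum_{s\ne t}y_sv_s\big)$.
> 4. Replace $w$ by $w^{y_t}$.
> 5. For each $g$, if the view $g-y_tv_t$ serves a guess $g'\ne g$, say that $g$ is *displaced* by $g'$. In that case, let $i$ be the rank that $g'$ had in Step 2, and add 1 to $c_i(g)$. If $c_i(g)$ reaches $\theta$, give $g$ rank $i+1$.
> 6. Give rank 1 to every frozen guess of rank 0.

FIG. 2. Algorithm **D**.

The action taken in Step 3 plays no part in the updates. Hence $T_t$ depends only on $y_1,\dots,y_{t-1}$, and **D** is a hold-one-out strategy. The next lemma shows that Step 1 can be carried out.

LEMMA 4.1.1. *A table satisfying (2) exists. It can be found deterministically with a number of arithmetic operations polynomial in $M$, $k$, and the number of listed actions.*

PROOF. Suppose that the entries $B(h)$ are drawn independently from $p_t$. For fixed $y$, the map $g\mapsto g-yv_t$ is a bijection. The factors $1+w^y(g)$ are therefore independent, and by (1) their means are $1+w(g)$. So the expectation of the left side of (2) equals the right side.

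If some entries have been fixed, the conditional expectation is obtained by replacing each factor whose entry is still random by $1+w(g)$. Fix the entries one at a time, each time choosing an action that minimizes this quantity. It never increases, so the final table satisfies (2). □

### 4.2. THE PERFORMANCE OF ALGORITHM **D**

THEOREM 4.2.1. *For every randomized on-line algorithm $A$ and every $\mathbf y\in Y^\ell$, with $L=L_A(\mathbf y)$,*

$$HL_{\mathbf D}(\mathbf y)\ \le\ L+4\gamma\min\{L,\ell-L\}+\frac{2\ln(2kM)}{\gamma}+j\theta.$$

*For fixed $j$, and $\gamma$ of polynomial bit length, algorithm* **D** *runs in polynomial time.*

The proof rests on two lemmas. The first says that few guesses need help. The second says that helping them does little harm to any other guess.

LEMMA 4.2.2. *At most $\ell$ guesses are ever frozen.*

PROOF. The product $\prod_g(1+w(g))$ starts at $(1+1/M)^M\le e$. By (2), each trial multiplies it by at most $k$, so it ends at most $ek^\ell$. Every factor is at least 1, and the factor of a frozen guess is at least $k+1$. Since $(k+1)^{\ell+1}\ge3k^\ell>ek^\ell$, the claim follows. □

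LEMMA 4.2.3. *Ranks never decrease and never exceed $j$. Every guess is displaced at most $j\theta$ times.*

PROOF. A guess $g$ is itself a candidate of the view $g-y_tv_t$. So if it is displaced by a guess of rank $i$, then $i\ge1$, and $i$ is at least the rank of $g$. It follows that ranks never decrease. It also follows that $c_i(g)\le\theta$, because a guess of rank above $i$ cannot be displaced by one of rank $i$.

Let $R_i$ be the set of guesses that have rank exactly $i$ at some time. Rank 1 is given only in Step 6, so $|R_1|\le\ell$ by Lemma 4.2.2. A guess that displaces $g$ in trial $t$ has the form $g+cv_t$ with $c\ne0$. Hence, for $i\ge1$, every $g\in R_{i+1}$ has the following property:

$$\text{there are $\theta$ distinct trials $t$ such that $g+cv_t\in R_i$ for some $c\ne0$.}\tag{3}$$

Suppose that $g\in R_{j+1}$. Apply (3) $j$ times in succession, each time choosing a trial not chosen before. This can be done in at least $\theta(\theta-1)\cdots(\theta-j+1)$ ways, and each way leads to a guess

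$$g+\alpha_1v_{t_1}+\dots+\alpha_jv_{t_j}\in R_1,\qquad \alpha_1,\dots,\alpha_j\ne0.$$

At least $\binom\theta j$ different sets $\{t_1,\dots,t_j\}$ arise. Different sets lead to different guesses, since otherwise at most $2j$ of the $v_t$ would be linearly dependent. Thus $|R_1|\ge\binom\theta j>\ell$, a contradiction.

So $R_{j+1}$ is empty, and by (3) so are all later $R_i$. Only the counters $c_1(g),\dots,c_j(g)$ are ever used, and each is at most $\theta$. □

PROOF OF THEOREM 4.2.1. Let $g=\sum_sy_sv_s$. The action of **D** in trial $t$ is $T_t(g-y_tv_t)$. Let $\tau$ be the last trial at whose start $g$ has rank 0. For $t\le\tau$ put

$$b_t=\lambda_t\big(B_t(g-y_tv_t),y_t\big),\qquad x_t=b_t-\bar\lambda_t(y_t),\qquad X=\sum_{t\le\tau}x_t.$$

Consider a trial in which $g$ is not displaced. If $t\le\tau$, the view serves no guess, and the loss of **D** is $b_t$. If $t>\tau$, the view serves $g$, and the loss is $\min_a\lambda_t(a,y_t)\le\bar\lambda_t(y_t)$. A displacement adds at most 1 to either bound. By Lemma 4.2.3,

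$$HL_{\mathbf D}(\mathbf y)\le L+X+j\theta.\tag{4}$$

The guess $g$ is not frozen at the start of any trial $t\le\tau$. Its weight after trial $\tau$ is therefore

$$\frac1M\prod_{t\le\tau}(1+\gamma x_t)\le k(1+\gamma)\le2k.$$

Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and $|x_t|\le1$, we get

$$X\le\gamma\sum_{t\le\tau}|x_t|+\frac{\ln(2kM)}\gamma.\tag{5}$$

Both $b_t$ and $\bar\lambda_t(y_t)$ lie in $[0,1]$, so

$$|x_t|\le2\bar\lambda_t(y_t)+x_t\qquad\text{and}\qquad|x_t|\le2\big(1-\bar\lambda_t(y_t)\big)-x_t.$$

We may assume that $X\ge0$. Summing then gives $\sum_{t\le\tau}|x_t|\le X+2\min\{L,\ell-L\}$. Substituting in (5) and using $\gamma\le1/2$,

$$X\le4\gamma\min\{L,\ell-L\}+\frac{2\ln(2kM)}\gamma.$$

Together with (4), this is the stated bound.

For fixed $j$, the number $M$ is polynomial in $\ell$ and $k$. Each weight is a product of at most $\ell+1$ rationals of polynomial length. Each quantity compared in Lemma 4.1.1 is a sum of $k$ products of $M$ numbers of polynomial length. Hence the whole computation can be done exactly in polynomial time. □

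COROLLARY 4.2.4. *Every randomized on-line algorithm $A$ can be converted into a deterministic polynomial-time hold-one-out strategy whose loss on every sequence $\mathbf y$ is at most $L_A(\mathbf y)+O\big(\sqrt{\ell\log(\ell k)}\big)$.*

PROOF. If $\ln(\ell k)>\ell/4$, the claim is trivial. Otherwise take $j=2$, and let $\gamma$ be the largest power of $1/2$ that does not exceed $\sqrt{\ln(\ell k)/\ell}$. □

### 4.3. A MATCHING LOWER BOUND

For large alphabets, no amount of computation improves the order of Corollary 4.2.4. The example below has two actions, and its losses depend on the earlier outcomes.

THEOREM 4.3.1. *There is a constant $c>0$ with the following property. For all large $\ell$ and all $k$ with $\ell^6\le k\le e^\ell$, there are losses and an on-line algorithm $A$ such that every deterministic hold-one-out strategy $S$ satisfies*

$$\max_{\mathbf y}\big(HL_S(\mathbf y)-L_A(\mathbf y)\big)\ge c\sqrt{\ell\ln k}.$$

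PROOF. The actions are $\pm1$. The loss of action $a$ in trial $t$ is $(1+af_t(y_1,\dots,y_t))/2$, for functions $f_t:Y^t\to\{\pm1\}$ to be chosen. Algorithm $A$ tosses a fair coin, so $L_A(\mathbf y)=\ell/2$. For a strategy $S$ put $Z_t=\sum_{s\le t}a_sf_s$. Then $HL_S-L_A=Z_\ell/2$.

Let $\epsilon=2\sqrt{\ell/k}$, and suppose that $f_1,\dots,f_{t-1}$ have been chosen. When $y_{t+1},\dots,y_\ell$ are fixed, each of $a_1,\dots,a_t$ is a function of $t-1$ outcomes. There are $2^{tk^{t-1}}$ such systems of functions. Fix one of them, and fix one of the at most $t$ possible values $z$ of $Z_{t-1}$. If $f_t$ is uniformly random, then

$$\sum_{(y_1,\dots,y_t):\,Z_{t-1}=z}a_tf_t$$

is a sum of at most $k^t$ independent signs. By Hoeffding's inequality, its absolute value exceeds $\epsilon k^t$ with probability at most $2\exp(-2\ell k^{t-1})$. Since

$$2t\cdot2^{tk^{t-1}}\exp(-2\ell k^{t-1})<1,$$

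some $f_t$ keeps all these sums within $\epsilon k^t$ in absolute value. We choose such an $f_t$.

Now let $S$ be arbitrary and let $\mathbf y$ be uniformly random. Averaging over $y_{t+1},\dots,y_\ell$ gives $|E[a_tf_t\mathbf 1\{Z_{t-1}=z\}]|\le\epsilon$ for every $z$. So the law of $Z_t$ is within total variation distance $t\epsilon/2$ of the law of $Z_{t-1}$ plus an independent sign. By induction, $Z_\ell$ is within distance $\ell^2\epsilon/2\le k^{-1/12}$ of a sum of $\ell$ independent signs.

By the standard lower bound on binomial tails, there is a constant $C$ such that this sum is at least $u\sqrt\ell$ with probability at least $e^{-Cu^2}$, for $1\le u\le\sqrt\ell$. Take $u=2c\sqrt{\ln k}$, where $c\le1/2$ and $4Cc^2<1/12$. For large $\ell$ this $u$ is in the allowed range, and the probability exceeds $k^{-1/12}$. Hence $Z_\ell\ge2c\sqrt{\ell\ln k}$ for some $\mathbf y$. □

## 5. *Applications to Expert Advice and Auctions*

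### 5.1. THE OPTIMAL LEADING CONSTANT

For binary prediction we can remove the logarithm from Theorem 3.1, by running **D** on blocks of trials. Inside a block we use the known flow argument in the following form.

LEMMA 5.1.1. *Consider a randomized hold-one-out strategy for $b$ bits, with rational probabilities, that makes $m(u)$ expected mistakes on $u\in\{0,1\}^b$. It is a mixture of deterministic strategies, each of which makes between $\lfloor m(u)\rfloor$ and $\lceil m(u)\rceil$ mistakes on every $u$. The mixture can be computed in time polynomial in $2^b$ and the length of the input.*

PROOF. Holding out one bit specifies an edge $e=\{u,u'\}$ of the $b$-cube. Let $z_{e,u}$ be the probability of a mistake on that bit when the true sequence is $u$. Then

$$z\ge0,\qquad z_{e,u}+z_{e,u'}=1,\qquad\lfloor m(u)\rfloor\le\sum_{e\ni u}z_{e,u}\le\lceil m(u)\rceil.$$

The constraint matrix is the incidence matrix of a bipartite graph, whose two sides are the edges and the vertices of the cube. It is totally unimodular, so the vertices of this polytope are integral, and they are deterministic strategies. A rational point of a rational polytope can be written as a convex combination of vertices in polynomial time (see Schrijver [1986] for both facts). □

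THEOREM 5.1.2. *Every on-line binary prediction algorithm $A$ can be converted into a deterministic polynomial-time hold-one-out strategy that makes at most $L_A(\mathbf y)+O(\sqrt\ell)$ mistakes on every $\mathbf y$.*

PROOF. Divide the trials into $n=\lceil\ell/b\rceil$ consecutive blocks of length $b=\lceil\log_2\ell\rceil$. Pad the last block with trials whose outcome is 0 and in which $A$ predicts 0. Treat each block as a single trial with $2^b\le2\ell$ possible outcomes.

Given the earlier blocks, run $A$ on all outcomes $u$ of the next block and apply Lemma 5.1.1. The deterministic strategies in the mixture are the actions for this block, and their coefficients are the probabilities. If action $a$ makes $m_a(u)$ mistakes on $u$, define its loss to be

$$\frac{1+m_a(u)-m(u)}2\in[0,1].$$

The mean loss is $1/2$ for every $u$. By Corollary 4.2.4, algorithm **D** selects actions of total loss at most $n/2+O(\sqrt{n\log\ell})=n/2+O(\sqrt\ell)$. These actions make at most $L_A(\mathbf y)+O(\sqrt\ell)$ mistakes in all.

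To predict $y_t$, we compute the action for its block from the other blocks, and apply it to the other outcomes in the block. Neither step uses $y_t$. □

Let $\mathscr E$ be a set of $N$ static experts, that is, $N$ known vectors in $[0,1]^\ell$. Let $L_{\mathscr E}(\mathbf y)$ be the least absolute loss of any of them on $\mathbf y$.

COROLLARY 5.1.3. *There is a deterministic hold-one-out strategy $S$, with binary predictions and running time polynomial in $N$ and $\ell$, such that for all $\mathscr E$ and $\mathbf y$,*

$$HL_S(\mathbf y)-L_{\mathscr E}(\mathbf y)\le\sqrt{\frac{\ell\ln(N+1)}2}+\frac{\log_2(N+1)}2+O(\sqrt\ell).$$

*The constant in the last term does not depend on $N$.*

PROOF. Theorem 4.5.1 of Cesa-Bianchi et al. [1997] gives an efficient on-line algorithm whose loss exceeds $L_{\mathscr E}(\mathbf y)$ by at most the first two terms. Computing its predictions to within $1/\ell$ adds at most 1. Apply Theorem 5.1.2. □

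By Theorems 4.5.2 and 5.4.1 of that paper, the min/max value for *randomized* hold-one-out strategies is $(1+o(1))\sqrt{(\ell/2)\ln N}$, as $\ell$ and then $N$ tend to infinity. The leading constant in Corollary 5.1.3 is therefore optimal.

### 5.2. AUCTIONS AND HATS

We now speak of the *gain* $1-\lambda_t$ of an action. Suppose that the same $N$ actions are available in every trial, and let $\Gamma^*(\mathbf y)$ be the total gain of the best one.

THEOREM 5.2.1. *Fix $j\ge2$. For every rational $\gamma\in(0,1/5]$ of polynomial bit length, there is a deterministic polynomial-time hold-one-out strategy whose gain on every $\mathbf y$ is at least*

$$(1-5\gamma)\,\Gamma^*(\mathbf y)-O\Big(\frac{\log N+j\log(\ell k)}\gamma+j^2\ell^{1/j}\Big).$$

PROOF. Let $A$ choose each action with probability proportional to a weight, initially 1, that is multiplied by $1+\gamma r$ whenever the action gains $r$. Let $\Gamma=\ell-L_A(\mathbf y)$ be the expected gain of $A$. The final total weight is at most $Ne^{\gamma\Gamma}$. The weight of the best action is at least $e^{\gamma(1-\gamma)\Gamma^*}$, because $\ln(1+\gamma r)\ge\gamma(1-\gamma)r$ for $r\in[0,1]$. Thus

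$$\Gamma\ge(1-\gamma)\Gamma^*-\frac{\ln N}\gamma.$$

By Theorem 4.2.1, algorithm **D** gains at least $(1-4\gamma)\Gamma-2\ln(2kM)/\gamma-j\theta$. Combining the two bounds proves the theorem. □

Consider $\ell$ bidders with bids in $[0,H]$, where $H$ is known. Each bidder is offered a price, and pays it if it does not exceed his or her bid. Let OPT be the largest revenue obtainable by offering everyone the same price. Treating prices as experts is due to Blum et al. [2004].

COROLLARY 5.2.2. *There is a deterministic truthful auction, running in time polynomial in $\ell$, whose revenue on every bid vector is at least*

$$\mathrm{OPT}-O\big(H\sqrt{\ell\log\ell}\big).$$

*For any fixed $\epsilon,\delta>0$, there is also one whose revenue is at least $(1-\epsilon)\mathrm{OPT}-O(H\ell^\delta)$.*

PROOF. Scale so that $H=1$. A bid $x$ gives the outcome $\lfloor\ell x\rfloor$, so $k=\ell+1$. The actions are the prices $a/\ell$ for $a=0,\dots,\ell$. Price $a/\ell$ gains $a/\ell$ if $a\le\lfloor\ell x\rfloor$, and 0 otherwise, which is exactly its revenue. Rounding the best price down shows that $\Gamma^*\ge\mathrm{OPT}-1$.

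Apply Theorem 5.2.1. For the first claim take $j=2$ and $\gamma$ of order $\sqrt{(\log\ell)/\ell}$. For the second take constants $j\ge1/\delta$ and $\gamma\le\epsilon/5$. The auction is truthful because no bidder's price depends on that bidder's own bid. □

Taking the actions to be colors solves a hat puzzle in the same way. Suppose that $\ell$ players wear hats of $k$ colors, and each sees all hats but his or her own. They can guess their colors deterministically, in polynomial time, so that the number of correct guesses is at least the size of the largest color class, less $O(\sqrt{\ell\log(\ell k)})$.

## 6. *Strategies That Are Not On-Line*

A randomized hold-one-out strategy may use the later outcomes in an arbitrary way. A *line* is a set of $k$ sequences that differ only in one given trial, so that $\ell$ lines pass through each sequence. A general strategy $A$ assigns to each line a list of actions, their probabilities, and their losses on the sequences of the line. Its expected loss $L_A(\mathbf y)$ is the sum over the lines through $\mathbf y$. We assume that the probabilities are multiples of $2^{-s}$, with $s$ polynomially bounded.

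Simply fixing the coins at random is not enough. A given sequence suffers an excess of order $\sqrt{\ell\log(\ell k)}$ with a probability that may be only polynomially small, and there are $k^\ell$ sequences. The ranks of Section 4 close this gap.

THEOREM 6.1. *There is a deterministic polynomial-time hold-one-out strategy $S_\sigma$, which uses $A$ as an oracle and a string $\sigma$ of polynomial length, with the following property. For every $A$, all but a $2^{-\ell}$ fraction of the strings $\sigma$ satisfy*

$$HL_{S_\sigma}(\mathbf y)\le L_A(\mathbf y)+O\big(\sqrt{\ell\log(\ell k)}\big)\quad\text{simultaneously for all }\mathbf y\in Y^\ell.$$

PROOF. Identify the lines with distinct elements of a field of size $2^u$, where $u\ge s$ is polynomially bounded. Let $\sigma$ describe a polynomial of degree less than $\ell(\ell+1)$ over this field. On each line, use $s$ bits of its value to select a *base action* with the probabilities given by $A$. For random $\sigma$, the base actions of any $\ell(\ell+1)$ lines are independent.

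Put $\Delta=\big\lceil\sqrt{(\ell/2)\ln(2\ell^2k^3)}\,\big\rceil$. Call $\mathbf y$ *bad* if the base actions lose more than $L_A(\mathbf y)+\Delta$ on it. By Hoeffding's inequality, each sequence is bad with probability at most $1/(2\ell^2k^3)$.

Say that $\sigma$ *fails* if there are a sequence $\mathbf y$ and $\ell+1$ bad sequences, each differing from $\mathbf y$ in exactly two trials, with all these pairs of trials distinct. Any two such bad sequences differ in at least two trials. They therefore share no line, and the $\ell+1$ events of being bad are independent. The probability of failure is at most

$$k^\ell\,(\ell^2k^2)^{\ell+1}\,(2\ell^2k^3)^{-(\ell+1)}<2^{-\ell}.$$

Fix a string that does not fail, and let $\theta$ be the least positive integer with $\binom\theta2>\ell$. Give $\mathbf y$ rank 2 if at least $\theta$ of its lines contain a bad sequence other than $\mathbf y$. Otherwise give it rank 1 if it is bad, and rank 0 if it is not.

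If all sequences on a line have rank 0, then $S_\sigma$ takes the base action. Otherwise the line serves its first sequence of highest rank, by taking the listed action that is best for that sequence. This rule depends only on the line, and it needs $O(\ell^2k^2)$ calls to $A$.

We claim that fewer than $\theta$ lines through any $\mathbf y$ contain another sequence of rank 2. Suppose that $\theta$ of them do, and choose one such sequence on each. Every chosen sequence has bad neighbors along at least $\theta-1$ of its other lines. These neighbors differ from $\mathbf y$ in exactly two trials, and at least $\theta(\theta-1)/2>\ell$ distinct pairs of trials occur. Then $\sigma$ fails, a contradiction.

It follows that fewer than $2\theta$ lines through $\mathbf y$ serve another sequence. Fewer than $\theta$ serve one of rank 2, by the claim. A line can serve one of rank 1 only if $\mathbf y$ does not have rank 2, and then fewer than $\theta$ lines contain another bad sequence.

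If $\mathbf y$ has positive rank, all its remaining lines serve it, and each loses at most the expected loss of $A$ on that line. If $\mathbf y$ has rank 0, its remaining lines take their base actions, and $\mathbf y$ is not bad. In both cases

$$HL_{S_\sigma}(\mathbf y)\le L_A(\mathbf y)+\Delta+2\theta.\qquad\square$$

In particular, consider any randomized auction over polynomially many bid values in $[0,H]$, in which each bidder's price distribution is efficiently computable from the other bids. It has a deterministic truthful counterpart, computed by circuits of polynomial size, that loses only $O(H\sqrt{\ell\log\ell})$ in revenue on every bid vector.

## 7. *Conclusions*

We have shown that in hold-one-out prediction a short checksum of the later outcomes can replace the coins of any on-line algorithm. The replacement takes polynomial time, and its cost has the optimal order for large alphabets. For static experts it preserves the leading constant of the min/max value.

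Three problems remain open. First, can the string in Theorem 6.1 be removed? Algorithm **D** relies on the fact that earlier actions of $A$ do not depend on the hidden outcome, and we have no substitute for this in general.

Second, for binary prediction, exponential time reduces the excess to less than one mistake, whereas we obtain $O(\sqrt\ell)$. Is a constant or polylogarithmic excess possible in polynomial time?

Finally, our running time is polynomial in $k$. For which losses can it be made polynomial in $\log k$? An answer would bear on auctions in which each bidder reports values for many goods.
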